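# The Most Private Coupling of Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how private the multiplicative weights algorithm can be made if the distribution of each prediction is kept and only the correlation between rounds is redesigned. With learning rate $\eta$ and horizon $T$, independent sampling costs as much privacy as $T$ draws from the exponential mechanism. The lazy transformation of Asi, Koren, Liu and Talwar lowers this to about $T^{2/3}$ draws. We show that, with many experts and in the high-privacy regime, the answer is $(1+o(1))\eta T/4$ draws: the optimal Rényi privacy of order $\alpha$ is $(1+o(1))\alpha\eta^3T/8$. An online algorithm with exact marginals attains this value, and the lower bound holds even for offline algorithms with approximate marginals. We also determine the optimal $(\varepsilon,\delta)$ guarantee up to a constant factor, and the optimal number of switches up to logarithmic factors.

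## 1 Introduction

In online prediction from experts, an oblivious adversary fixes losses $\ell_1,\dots,\ell_T:[d]\to[0,1]$, and the learner picks an expert $x_t$ before seeing $\ell_t$. Multiplicative weights with learning rate $\eta$ prescribes the distribution
$$\mu_t(x)\propto\exp\Big(-\eta\sum_{s<t}\ell_s(x)\Big).$$
It does not prescribe the joint law of $(x_1,\dots,x_T)$. All couplings of $\mu_1,\dots,\mu_T$ have the same expected regret on every input, and they give each expert the same chance of selection in each round. Their privacy can be very different.

The L2P transformation of Asi, Koren, Liu and Talwar [AKLT24] exploits this freedom, building on [AFKT23, AKST23]. With batch size one, it is a coupling of the $\mu_t$ that usually repeats its last prediction. To hide its reasons for switching, it also makes a fake switch with probability $p$ in each round. Each fake switch releases a new sample, so its privacy parameter is $\tilde O(\eta/p+\eta\sqrt{pT})$, which is $\tilde O(\eta T^{1/3})$ at the best $p$. This raises the question we study:

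*Which coupling of $\mu_1,\dots,\mu_T$ is the most private, and how private is it?*

A convenient unit is one draw from $\mu_t$, whose worst-case Rényi divergence of order $\alpha$ is $(1+o(1))\alpha\eta^2/2$.

| | Error in each marginal | Privacy cost, in draws |
|---|---|---|
| Independent sampling | $0$ | $T$ |
| L2P with batch size one [AKLT24] | $0$ | $\tilde O(T^{2/3})$ |
| Delayed updates [LY26] | $\tilde O(\eta/\varepsilon)$ | $O(\eta T+\log(dT))$, plus an $\varepsilon$-DP test |
| **This work, upper bound** | $0$ | $(1+o(1))\,\eta T/4$ |
| **This work, lower bound** | $o(1)$ | $(1-o(1))\,\eta T/4$ |

*Table 1: Private implementations of multiplicative weights, in the regime of Theorem 1.1. Errors are in total variation.*

### 1.1 Our contributions

Call an algorithm *faithful* if $x_t\sim\mu_t$ for every loss sequence and every $t$. Our main result determines the best privacy of a faithful algorithm, including the leading constant.

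**Theorem 1.1.** *Fix $\alpha\ge1$. Let $T\to\infty$ with $\eta T/\log^3T\to\infty$, $\eta^3T\to0$ and $d/(\eta T)\to\infty$. The optimal Rényi privacy of order $\alpha$ among faithful online algorithms is*
$$(1+o(1))\,\frac{\alpha\eta^3T}{8}.$$
*The value is the same if the algorithm sees all losses in advance and its marginals may be off by $o(1)$ in total variation.*

The distance between $\mu_t$ and $\mu_{t+1}$ can be $(1+o(1))\eta/4$ in every round. So $\eta T/4$ is the number of switches that a faithful algorithm needs in the worst case even without privacy. The optimal coupling pays for one draw per unavoidable switch and for essentially nothing else.

**A transformation with exact marginals (Section 3).** Our algorithm runs a Poisson race on noisy cumulative losses. It works for any prior on any decision set and uses $O(1+\eta T)$ samples in expectation. With switching rate $O(p)$, it has $\varepsilon=\tilde O(\eta/p+\eta\sqrt{\eta T})$. Unlike in L2P, the second term does not grow with $p$.

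**Matching lower bounds (Section 4).** Besides the constant $1/8$, we show that the optimal $\varepsilon$ is $\Theta(\sqrt{\eta^3T\log(1/\delta)})$. This holds when that quantity is below a small constant, $d\ge\eta T\ge\log^3T\log(1/\delta)$, and $\delta\le\eta^2$. With fewer experts, the optimum is $\tilde\Theta(\eta\sqrt d)$. Every private faithful algorithm also makes $\Omega(\eta T/\varepsilon)$ switches, even when all losses are zero. Thus fake switches are necessary, although their privacy cost can be made negligible.

**Consequences for regret (Sections 3.1 and 3.2).** The regret bounds of [AKLT24] use batches of about $1/\varepsilon$ rounds. Their analysis of batching contains an error: such an algorithm has regret $\tilde\Omega(\sqrt{T/\varepsilon})$ (Appendix C). Our transformation and a variant of it restore both of their bounds, up to logarithmic factors in the privacy term.

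### 1.2 Related work

**Private online learning.** The closest upper bound is by Li and Ye [LY26], who delay the updates of the shrinking dartboard [GVW10] with the sparse vector technique. They obtain the order $\eta T$ in Table 1, with approximate marginals. Our lower bound covers their algorithm whenever its marginal error vanishes.

Asi et al. [AFK+26] obtain regret $\tilde O(\sqrt T+1/\varepsilon)$ by following only polylogarithmically many experts. Like us, they use the fact that switching within a privately tracked pool is post-processing. Their algorithm is not faithful, and we do not improve on its regret rate. Our lower bounds show that it achieves a level of privacy that optimally tuned multiplicative weights cannot reach under any coupling.

**Exact sampling.** Poisson races are a standard sampling and coupling tool [MTM14, LE18]. Using unbiased noisy weights without changing the target distribution is the pseudo-marginal idea [AR09], and [YE19] uses a related correction for private MCMC. Our noise is a form of the tree mechanism [DNPR10, CSS11]. In the noiseless limit, our transition rule is Schlag's proportional imitation [Sch98].

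**Lower bounds.** Jain et al. [JRSS23] prove lower bounds for continual selection by using later updates to query earlier data. Their result gives the exponents in Theorem 4.2 up to logarithmic factors, and our hard instance follows the same principle. We also use correlation statistics as in fingerprinting [BUV14], and group privacy as in [SU16]. To our knowledge, the sharp constant and its attainment with exact marginals are new.

## 2 Preliminaries

### 2.1 Problem setup

Let $\pi$ be a prior on a decision set $\mathcal X$. For losses $\mathcal S=(\ell_1,\dots,\ell_T)$ with values in $[0,1]$, let
$$\mu_t(dx)\propto e^{-\eta\sum_{s<t}\ell_s(x)}\,\pi(dx).$$
In the experts problem, $\pi$ is uniform on $[d]$. An algorithm outputs $\mathsf{ALG}(\mathcal S)=(x_1,\dots,x_T)$. It is online if $x_t$ is computed before $\ell_t$ is read. A switch is a round with $x_{t+1}\ne x_t$.

**Definition 2.1.** An algorithm is *$\zeta$-faithful* if, for all $\mathcal S$ and $t$, the law of $x_t$ is within total variation distance $\zeta$ of $\mu_t$. Faithful means $0$-faithful.

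We write $\mu f=\mathbb E_\mu f$. The letters $c,C$ and the notation $O(\cdot)$ denote absolute constants, and $\tilde O$ hides logarithmic factors.

### 2.2 Tools from differential privacy

Two loss sequences are neighbors if they differ in one round. An algorithm is $(\varepsilon,\delta)$-DP if $\Pr[\mathsf{ALG}(\mathcal S')\in E]\le e^\varepsilon\Pr[\mathsf{ALG}(\mathcal S)\in E]+\delta$ for all neighbors and all events $E$. Its Rényi privacy is
$$\mathsf{Priv}_\alpha=\sup_{\text{neighbors}}D_\alpha\big(\mathsf{ALG}(\mathcal S')\,\|\,\mathsf{ALG}(\mathcal S)\big),\qquad D_\alpha(P'\|P)=\frac{\log\mathbb E_P(dP'/dP)^\alpha}{\alpha-1},$$
where $D_1$ is the Kullback–Leibler divergence.

**Lemma 2.2** (see [Mir17]). *The divergence $D_\alpha$ is nondecreasing in $\alpha$ and does not increase under post-processing. Bounds on it add under adaptive composition. Shifting $N(0,\sigma^2I)$ by $z$ gives divergence $\alpha\|z\|_2^2/(2\sigma^2)$. If $\rho\le1\le\log(1/\delta)$ and $\mathsf{Priv}_\alpha\le\alpha\rho$ at $\alpha=1+\sqrt{\log(1/\delta)/\rho}$, then the algorithm is $(3\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

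## 3 RACE: A Private Coupling with Exact Marginals

**Technique overview.** A loss $\ell_s$ can leak in two ways. It affects the decision to switch right after round $s$, and it affects the law of every later sample.

We divide time into short blocks. In each block, the current prediction (the *incumbent*) races against a few challengers, which start with random handicaps. The race uses noisy cumulative losses, which hides the first leak. The handicaps come from a Poisson process, so the noise does not bias the winner.

For the second leak, a challenger costs almost nothing unless it wins at least once. Moving back and forth between two candidates costs nothing further. A challenger $y$ overtakes the incumbent $x$ at rate about $\eta(\ell_t(x)-\ell_t(y))_+$. The resulting cost can exceed $\eta/4$ draws in a single round, but we show that the excess telescopes.

Fix $0<\gamma\le c$ and $0<\eta\le\gamma^2$. Let $B$ be the largest power of two with $\eta B\le\gamma$, and set
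$$m=\lceil\gamma^{-2}\rceil,\qquad\Lambda=\log(1/\eta),\qquad H=1+\log_2B\le2\Lambda,\qquad\sigma=\gamma^2/\Lambda .$$
A *block* has $B$ rounds and an *epoch* has $m$ blocks.

*Tree noise* is the vector $W_j=\sum_{I\ni j}G_I$, $j\in[B]$, where $I$ ranges over dyadic intervals and the $G_I\sim N(0,\sigma^2)$ are independent. Each $W_j$ has variance $v=H\sigma^2\le2\gamma^4/\Lambda$, so
$$\mathbb E\max_j|W_j|\le\sqrt{2v\log(2B)}\le2\gamma^2.\tag{1}$$
Let $\mathrm{clip}$ be the projection onto $[-\gamma,2\gamma]$. Clipping creates a tiny bias, which the next lemma removes. Its proof is in Appendix A.

**Lemma 3.1.** *There is a continuous function $\phi$ on $[0,\gamma]$ such that $|\phi(a)-a|\le\eta^2$ and $\mathbb E\,e^{-\mathrm{clip}(\phi(a)+W_j)}=e^{v/2-a}$.*

> **Algorithm 1: RACE**
>
> For each block start $t=1,B+1,2B+1,\dots$:
>
> 1. If the block opens an epoch, draw $X_1\sim\mu_t$. Otherwise set $X_1=x_t$. If $t=1$, play $x_1=X_1$.
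> 2. Set $h_1=0$ and $h_{i+1}=h_i+E_i/i$, with independent $E_i\sim\mathrm{Exp}(1)$. Let $N=\max\{i:h_i\le3\gamma\}$.
> 3. Independently draw $X_2,\dots,X_N\sim\mu_t$ and tree noises $W_1,\dots,W_N$.
> 4. For $j=1,\dots,B$, read $\ell_{t+j-1}$ and set
> $$f_j=\eta\sum_{r=t}^{t+j-1}\ell_r,\qquad\hat f_{i,j}=\mathrm{clip}\big(\phi(f_j(X_i))+W_{i,j}\big).$$
> Play $x_{t+j}=X_i$ for the index $i\le N$ that minimizes $h_i+\hat f_{i,j}$.

**Theorem 3.2.** *RACE is faithful. In expectation, it makes $O(\gamma^2T)$ switches and draws $O(1+\eta T)$ samples. For $1\le\alpha<\alpha_0:=c\gamma^2/(\eta\Lambda^{3/2})$, it satisfies $\mathsf{Priv}_\alpha\le\alpha\rho$ with*
$$\rho=(1+C\gamma)\frac{\eta^3T}{8}+\frac{C\eta^2\Lambda^3}{\gamma^4}.$$

Letting $\gamma\to0$ slowly gives the upper bound in Theorem 1.1.

Two facts are used repeatedly. The handicap $h_{k+1}$ has the law of the maximum of $k$ independent standard exponentials, and clipping is $1$-Lipschitz. Hence
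$$\Pr[N>k]=(1-e^{-3\gamma})^k\le(3\gamma)^k,\qquad|\hat f_{i,j}-f_j(X_i)|\le\eta^2+|W_{i,j}|.\tag{2}$$
We start with the marginals.

**Lemma 3.3.** *RACE is faithful.*

*Proof.* By induction, $X_1\sim\mu_t$, independently of the other randomness in the block. Generate $(X_i,W_i)$ for all $i\ge1$. An index $i>N$ has score greater than $2\gamma$, so it loses to the incumbent. We may therefore minimize over all $i$.

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process. The ratios $\Gamma_i/\Gamma_{i+1}$ are independent $\mathrm{Beta}(i,1)$ variables, so we may take $h_i=\log(\Gamma_i/\Gamma_1)$. The winner then minimizes $\Gamma_ie^{\hat f_{i,j}}$. By the marking and mapping theorems, the points $(\Gamma_ie^{\hat f_{i,j}},X_i)$ form a Poisson process with intensity
$$du\cdot\mathbb E[e^{-\hat f_{1,j}}\mid X_1=x]\,\mu_t(dx)=du\cdot e^{v/2}e^{-f_j(x)}\mu_t(dx)\ \propto\ du\,\mu_{t+j}(dx).$$
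The mark of its first point therefore has law $\mu_{t+j}$. ∎

For privacy, fix neighbors that differ in round $s$. Let $\Delta=\ell'_s-\ell_s$, so $|\Delta|\le1$. Primes refer to $\mathcal S'$, and expectations are under $\mathcal S$. The next two lemmas treat the two leaks.

**Lemma 3.4.** *Let $1<\alpha<\alpha_0$. Given its incumbent, the block that reads $\ell_s$ has divergence at most $8\alpha\eta^2\Lambda^3/\gamma^4$.*

*Proof.* Here $\mu_t=\mu_t'$, so the handicaps and challengers have the same law on both inputs. Condition on them.

For each $i$, the vector $(\phi(f_j(X_i)))_j$ changes by $\eta\Delta(X_i)\mathbf 1[j>s-t]+e_j$, where $|e_j|\le2\eta^2$. A suffix of $[B]$ is a disjoint union of at most $H$ dyadic intervals, and singletons are dyadic. The change therefore equals the effect of shifting $(G_I)$ by a vector of norm at most $\eta\sqrt H+2\eta^2\sqrt B\le2\eta\sqrt H$. The conditional divergence is at most $N\alpha\rho_0$, where $\rho_0=4\eta^2\Lambda^3/\gamma^4$.

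Put $z=\alpha(\alpha-1)\rho_0\le1$. Jensen's inequality and (2) give $\mathbb Ee^{zN}\le(\mathbb Ee^N)^z\le e^{2z}$. Removing the conditioning thus gives divergence at most $2\alpha\rho_0$. ∎

Now take a block with start $t>s$. Define its *report* to be $\bot$ if $N=1$, or if $N=2$ and index $2$ never wins. Otherwise the report is $(h_i,X_i,W_i)_{i\le N}$. The outputs of the block are a function of its incumbent and its report. This function is the same on both inputs, because the block does not read $\ell_s$.

**Lemma 3.5.** *Let $t>s$ and $1<\alpha\le\gamma^2/\eta$. Given the incumbent $x$, the likelihood ratio $1+Y$ of the report satisfies*
$$\mathbb E(1+Y)^\alpha\le1+\tbinom\alpha2\eta^2F_t(x),$$
*where*
$$F_t(x)=\eta\sum_{r=t}^{t+B-1}\mathbb E_{y\sim\mu_t}\big[(\ell_r(x)-\ell_r(y))_+(\Delta(y)-\mu_t\Delta)^2\big]+C\gamma^2\ \le\ 5\gamma .$$

*Proof.* Write $d\mu_t'/d\mu_t=1+g$. Then $|\log(1+g)|\le2\eta$ and $g=-\eta(\Delta-\mu_t\Delta)+O(\eta^2)$. Since $\mathbb EY=0$ and $|\alpha-2|\le\alpha$, Taylor's theorem gives
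$$\mathbb E(1+Y)^\alpha\le1+\tbinom\alpha2\,\mathbb E\big[Y^2e^{\alpha|\log(1+Y)|}\big].\tag{3}$$
We split the last expectation into three cases.

*Case 1: the report is $\bot$.* This event has probability at least $1/2$. Its probabilities under the two inputs differ by at most $\Pr[N=2]\sup|g|=O(\gamma\eta)$. So $|Y|=O(\gamma\eta)$, and the contribution is $O(\gamma^2\eta^2)$.

*Case 2: $N\ge3$.* Here $1+Y=\prod_{i=2}^N(1+g(X_i))$. By (2), the contribution is at most
$$\sum_{k\ge3}(3\gamma)^{k-1}(2\eta k)^2e^{(4+2\alpha)\eta k}=O(\gamma^2\eta^2).$$

*Case 3: $N=2$ and the challenger wins at some step.* This requires $h_2\le\max_j(\hat f_{1,j}-\hat f_{2,j})$. The density of $h_2$ is at most one. Given $X_2=y$, the bounds (1) and (2) show that this case has probability at most
$$\eta\sum_{r=t}^{t+B-1}(\ell_r(x)-\ell_r(y))_++O(\gamma^2).$$
In this case $Y=g(y)$, so the integrand in (3) is $\eta^2\big((\Delta(y)-\mu_t\Delta)^2+O(\gamma^2)\big)$.

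Adding the three contributions proves the lemma. ∎

The next inequality is the source of the constant. For independent $x,y\sim\mu$, define
$$J(\mu,\ell)=\mathbb E\big[(\ell(x)-\ell(y))_+(\Delta(y)-\mu\Delta)^2\big].$$

**Lemma 3.6.** *For every round $r$,*
$$\eta J(\mu_r,\ell_r)\le\frac\eta4+\frac12\big(\mathrm{Var}_{\mu_{r+1}}\Delta-\mathrm{Var}_{\mu_r}\Delta\big)+O(\eta^2).$$

*Proof.* Write $\mu=\mu_r$, $\ell=\ell_r$, $\bar\Delta=\mu\Delta$ and $u=(\Delta-\bar\Delta)^2$. From $z_+=(|z|+z)/2$ we get
$$J(\mu,\ell)=\tfrac12\mathbb E\big[|\ell(x)-\ell(y)|\,u(y)\big]-\tfrac12\mathrm{Cov}_\mu(\ell,u).$$
Since $d\mu_{r+1}/d\mu=1-\eta(\ell-\mu\ell)+O(\eta^2)$, we also have
$$\mathrm{Var}_{\mu_{r+1}}\Delta=\mu_{r+1}u-(\mu_{r+1}\Delta-\bar\Delta)^2=\mathrm{Var}_\mu\Delta-\eta\,\mathrm{Cov}_\mu(\ell,u)+O(\eta^2).$$
It remains to show that $\mathbb E[|\ell(x)-\ell(y)|u(y)]\le1/2$.

By integrating over level sets, we may assume $\ell=\mathbf 1_A$ with $0<\mu(A)<1$. Write $\mu(A)=(1+z)/2$, and let $a,b\in[-1,1]$ be the means of $\Delta$ on $A$ and on $A^c$. Since $\Delta^2\le1$, the expectation is
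$$\frac{1-z^2}4\big(\mathbb E[u\mid A]+\mathbb E[u\mid A^c]\big)\le\frac{1-z^2}2\big(1-\bar\Delta(a+b-\bar\Delta)\big).$$
Now $\bar\Delta=\frac{a+b}2+z\frac{a-b}2$, so
$$\bar\Delta(a+b-\bar\Delta)=\Big(\frac{a+b}2\Big)^2-z^2\Big(\frac{a-b}2\Big)^2\ge-z^2.$$
The expectation is therefore at most $(1-z^4)/2\le1/2$. ∎

*Proof of Theorem 3.2.* Faithfulness is Lemma 3.3, and switches and samples are counted in Appendix A. For privacy, it suffices to treat $\alpha>1$. Pad the last epoch with zero losses. For a fixed input, the epochs are independent, so their divergences add.

Epochs before the one that reads $\ell_s$ contribute nothing. By Lemmas 3.4 and 3.5 and composition, the epoch that reads $\ell_s$ contributes at most
$$8\alpha\eta^2\Lambda^3/\gamma^4+\tfrac52\alpha\eta^2m\gamma=O(\alpha\eta^2\Lambda^3/\gamma^4).$$

Consider a later epoch. Let $R_b$ be the likelihood ratio of its first incumbent together with its first $b$ reports. Applying (3) with $Y=g$ gives $\mathbb ER_0^\alpha\le1+O\big(\binom\alpha2\eta^2\big)$. Since $2\alpha\le\gamma^2/\eta$, this bound and Lemma 3.5 also apply at order $2\alpha$. Thus, for $b\le m$,
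$$\mathbb ER_b^{2\alpha}\le\exp\big(O(\alpha^2\eta^2(1+m\gamma))\big)=1+O(\gamma^3).$$
As $\mathbb ER_b^\alpha\ge1$, it follows that $\mathbb E|R_b^\alpha-1|\le(\mathbb ER_b^{2\alpha}-1)^{1/2}=O(\gamma^{3/2})$.

Let block $b$ start at round $t$. Its incumbent has law $\mu_t$, and $0\le F_t\le5\gamma$. Hence
$$\mathbb ER_b^\alpha-\mathbb ER_{b-1}^\alpha\le\tbinom\alpha2\eta^2\,\mathbb E[R_{b-1}^\alpha F_t(X_1)]\le\tbinom\alpha2\eta^2\big(\mu_tF_t+O(\gamma^2)\big).$$
Within the block, $\|\mu_r-\mu_t\|_{TV}=O(\gamma)$, and $J(\cdot,\ell)$ is $O(1)$-Lipschitz in total variation. Therefore
$$\mu_tF_t=\eta\sum_{r=t}^{t+B-1}J(\mu_r,\ell_r)+O(\gamma^2).$$
Sum over the $m$ blocks and apply Lemma 3.6. The variances lie in $[0,1]$ and telescope. Both $m\gamma^2$ and $\eta^2mB$ are $O(1)$, so
$$\mathbb ER_m^\alpha\le1+\tbinom\alpha2\eta^2\big(\eta mB/4+O(1)\big).$$
Since $\eta mB\ge1/(2\gamma)$, the epoch has divergence at most $(1+O(\gamma))\alpha\eta^3mB/8$. There are at most $T/(mB)$ later epochs, which completes the proof. ∎

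**Corollary 3.7.** *Let $\varepsilon\le1$ and $0<\delta\le1/e$. RACE is $(\varepsilon,\delta)$-DP whenever*
$$\varepsilon\ge C\Big(\sqrt{\eta^3T\log(1/\delta)}+\frac{\eta\Lambda^{3/2}\log(1/\delta)}{\gamma^2}\Big).$$

*Proof.* Let $\rho'=\rho+4\log(1/\delta)/\alpha_0^2$. The hypothesis gives $3\sqrt{\rho'\log(1/\delta)}\le\varepsilon$. In particular, $\rho'\le1$ and $\alpha_0>2$. Hence $1+\sqrt{\log(1/\delta)/\rho'}<\alpha_0$, and Lemma 2.2 applies with $\rho'$. ∎

Choosing $\gamma$ so that the second term contributes $\varepsilon/2$ gives $\tilde O(\eta T/\varepsilon)$ switches, provided this $\gamma$ is at most $c$.

### 3.1 Application to DP-OPE

For private online prediction from experts (DP-OPE), a faithful algorithm inherits the expected regret bound $\eta T/8+(\log d)/\eta$ [CBL06]. For $1/T\le\varepsilon\le1$, $0<\delta\le1/e$ and a small constant $c'$, put
$$\eta_\star=c'\varepsilon^{2/3}T^{-1/3}\log^{-5/2}(T/\delta).\tag{4}$$
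Take $\gamma=c$ and $\eta=\min\{\sqrt{8\log d/T},\eta_\star\}$. By Corollary 3.7, RACE is then $(\varepsilon,\delta)$-DP with expected regret at most
$$\sqrt{(T/2)\log d}+\tilde O\big(T^{1/3}\log d/\varepsilon^{2/3}\big).$$

When $d$ is much smaller than $\eta T$, it is better to track every expert, as in [AS17]. Poisson handicaps again make the marginals exact. The proof is in Appendix A.

**Proposition 3.8.** *For $0<\delta\le1/e$, there is a faithful online $(\varepsilon,\delta)$-DP algorithm whenever $C\eta\sqrt d\log^{5/2}(dT/\delta)\le\varepsilon\le1$.*

### 3.2 Application to DP-OCO

For private online convex optimization (DP-OCO), we run the race on the regularized measures of [AKST23]. The proof is in Appendix A.

**Theorem 3.9.** *Let the losses be convex and $1$-Lipschitz on a convex body of diameter one in $\mathbb R^d$. For $1/T\le\varepsilon\le1$ and $0<\delta\le1/e$, there is an $(\varepsilon,\delta)$-DP online algorithm with expected regret $O(\sqrt T)+\tilde O(T^{1/3}\sqrt d/\varepsilon^{2/3})$.*

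## 4 Lower bounds for faithful algorithms

In this section $\pi$ is uniform on $[d]$, and the algorithm may see all losses in advance. We make no assumption on how it switches or samples.

**Theorem 4.1.** *Fix $\alpha\ge1$. Suppose $\eta T\to\infty$, $\eta^3T\to0$, $d/(\eta T)\to\infty$ and $\zeta\to0$. Every $\zeta$-faithful algorithm has $\mathsf{Priv}_\alpha\ge(1-o(1))\alpha\eta^3T/8$.*

**Theorem 4.2.** *Let $\eta\le c$, $K=\min\{d,\eta T\}\ge C$, $\varepsilon\le1$ and $0\le\delta\le\eta^2$. Every faithful $(\varepsilon,\delta)$-DP algorithm has*
$$\varepsilon\ge c\,\eta\sqrt{K\min\{K,\log(1/\delta)\}}.$$

**Proposition 4.3.** *Let $d\ge2$, $\eta,\varepsilon\le1$ and $\delta\le\eta/36$. On the all-zero loss sequence, every faithful $(\varepsilon,\delta)$-DP algorithm has $\Pr[x_{t+1}\ne x_t]\ge\eta/(27\varepsilon)$ for all $t<T$.*

We prove Theorem 4.1 here and the other two statements in Appendix B. The hard input moves a Laplace-shaped bump across the experts. This shape transfers mass to new experts at the largest possible rate, $\eta/4$ per round.

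Let $2\le k\le d$, and split the experts into $k$ groups whose sizes differ by a factor of at most two. All losses will be constant on groups. For an integer $b\ge1$ with $\kappa:=\eta b/2\in[1/k,1]$, define distributions on $[k]$ by
$$\nu_j(i)\propto\exp\big(-\min\{\kappa|i-j|,\log k\}\big),\qquad j\in[k].$$

**Lemma 4.4.** *There are losses and rounds $t_1<\dots<t_k\le kb+\lceil\log(2k)/\eta\rceil$ such that $\mu_{t_j}$ has group masses $\nu_j$. Moreover,*
$$\frac\kappa{2+2\kappa}\le\nu_j(j)\le\min\{e\kappa,3/4\}.$$

*Proof.* Up to an additive constant, a change of log-weights whose range has length $r$ can be made in $\lceil r/\eta\rceil$ rounds. Reaching $\nu_1$ needs $r\le\log(2k)$. Passing from $\nu_j$ to $\nu_{j+1}$ needs $r\le2\kappa=\eta b$.

The normalizer of $\nu_j$ is at most $1+\sum_{i\in\mathbb Z}e^{-\kappa|i|}\le2+2/\kappa$. It is at least $1+1/e$. It is also at least $1/(e\kappa)$, since $\lceil1/\kappa\rceil$ indices lie within distance $1/\kappa$ of $j$. ∎

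We will put a prefix in front of this sequence, shift the rounds $t_j$ accordingly, and pad with zero losses. If the prefix adds $\theta\in\mathbb R^k$ to the log-weights, then group $j$ has mass
$$q_j(\theta)=\frac{\nu_j(j)e^{\theta_j}}{\sum_i\nu_j(i)e^{\theta_i}}$$
at round $t_j$. Note that $\partial_jq_j=q_j(1-q_j)$. Let $A_j$ be the indicator that $x_{t_j}$ lies in group $j$.

We measure leakage by $\chi(P,P')=\int(dP-dP')^2/(dP+dP')$.

**Lemma 4.5.** *The larger of $D_\alpha(P\|P')$ and $D_\alpha(P'\|P)$ is at least $\chi$ for $\alpha=1$, and at least $\frac1{\alpha-1}\log(1+\alpha(\alpha-1)\chi)$ for $\alpha>1$.*

*Proof.* Assume both divergences are finite. Let $P$ and $P'$ have densities $1+z$ and $1-z$ with respect to their average, and take expectations under that average. Then $\chi=2\mathbb Ez^2$. The variable $u=\log\frac{1+z}{1-z}$ has the sign of $z$, and $|u|\ge2|z|$.

The two Kullback–Leibler divergences average to $\mathbb E[zu]\ge\chi$. The two values of $e^{(\alpha-1)D_\alpha}$ average to
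$$\mathbb E\big[\cosh((\alpha-1)u)+z\sinh((\alpha-1)u)\big]\ge1+2\alpha(\alpha-1)\mathbb Ez^2.\qquad∎$$

*Proof of Theorem 4.1.* Fix a small $\kappa_0>0$. Set $b=\lceil2\kappa_0/\eta\rceil$ and $k=\lfloor(1-\kappa_0)T/b\rfloor$. The hypotheses imply $\eta\to0$, $\kappa\to\kappa_0$, $k\to\infty$, and eventually $k\le d$. All estimates below hold for sufficiently large $T$. By Lemma 4.4,
$$Q:=\sum_j\nu_j(j)\ge\frac{k\kappa}{2+2\kappa}\ge(1-O(\kappa))\frac{\eta T}4.\tag{5}$$

*The prefix.* Let $n\in[k,2k)$ be a power of two. Let $M$ consist of $k$ columns of an $n\times n$ Hadamard matrix, so $M^\top M=nI$. Denote its rows by $M_s$. Set $w=\lceil\kappa^2/(\eta\sqrt n)\rceil$. Since $\eta^2n\to0$, we have $\tau:=\eta w\sqrt n=(1+o(1))\kappa^2$.

For each $s\in[n]$, independently draw a uniform sign $\xi_s$ and an integer $V_s$ with mass function $p(a)\propto(w-|a|)_+^2$. Put $u_s=V_s+\xi_s/2$. The prefix has $2w-1$ rounds for each $s$. The first $w-\frac12+u_s$ of them have loss $(1-M_s)/2$, and the rest have loss $(1+M_s)/2$. Thus
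$$\theta=\eta\sum_su_sM_s,$$
and flipping $\xi_s$ changes exactly one round. Both $2nw$ and $\log(2k)/\eta$ are $o(T)$, so the construction fits in $T$ rounds.

Each $\theta_i$ is centered and sub-Gaussian with variance proxy $\tau^2$. Hence
$$\mathbb E|q_j(\theta)-\nu_j(j)|\le\sum_i\nu_j(i)\,\mathbb E|e^{\theta_i}-1|=O(\kappa^2).\tag{6}$$
The input depends on $(V,\xi)$ only through $u$. So $\mathbb E[A_j\mid V,\xi]=q_j(\theta)+e_j(u)$, where $|e_j|\le\zeta$. We test for $\xi_s$ with the statistic $Z_s=\sum_jM_{sj}A_j$.

*Its second moment.* Orthogonality gives $\frac1n\sum_sZ_s^2=\sum_jA_j$, however the outputs are correlated. By (5) and (6),
$$\frac1n\sum_s\mathbb EZ_s^2\le Q+O(k\kappa^2+k\zeta)\le(1+O(\kappa))Q.\tag{7}$$

*Its correlation with $\xi_s$.* The second derivative of $q_j$ along any sign vector is $O(1)$. By symmetry in $\xi_s$,
$$\mathbb E[\xi_sq_j(\theta)]=\tfrac12\mathbb E\big[\xi_s\big(q_j(\theta)-q_j(\theta-\eta\xi_sM_s)\big)\big]=\tfrac\eta2\mathbb E\langle\nabla q_j(\theta),M_s\rangle+O(\eta^2).$$
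Orthogonality, (6) and Lemma 4.4 then give
$$\frac1n\sum_sM_{sj}\mathbb E[\xi_sq_j(\theta)]=\frac\eta2\mathbb E[q_j(1-q_j)]+O(\eta^2)\ge(1-O(\kappa))\frac\eta2\nu_j(j).$$

To handle $e_j$, let $\psi_s=\mathbb E[\xi_s\mid u_s]$. These variables are independent and centered. The normalizer of $p$ is $(2w^3+w)/3$, so
$$\mathbb E\psi_s^2=\frac12\sum_a\frac{(p(a)-p(a+1))^2}{p(a)+p(a+1)}\le\sum_a\Big(\sqrt{p(a)}-\sqrt{p(a+1)}\Big)^2\le\frac3{w^2}.$$
Therefore
$$\Big|\frac1n\sum_sM_{sj}\mathbb E[\xi_se_j(u)]\Big|\le\frac\zeta n\,\mathbb E\Big|\sum_sM_{sj}\psi_s\Big|\le\frac{\sqrt3\,\zeta\eta}\tau=o(\eta).$$
Summing over $j$ yields
$$\frac1n\sum_s\mathbb E[\xi_sZ_s]\ge(1-O(\kappa))\frac{\eta Q}2.\tag{8}$$

*Combining the estimates.* Let $\chi_\star$ be the supremum of $\chi$ over the output laws of neighboring inputs. Condition on $V$ and on all signs except $\xi_s$, and let $P_\pm$ be the two resulting output laws. Cauchy–Schwarz gives
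$$\frac12\int Z_s\,d(P_+-P_-)\le\frac12\Big(\chi_\star\int Z_s^2\,d(P_++P_-)\Big)^{1/2}.$$
Average over the conditioning and over $s$, using Jensen's inequality. Then (7), (8) and (5) give
$$\chi_\star\ge(1-O(\kappa))\frac{\eta^2Q}2\ge(1-O(\kappa))\frac{\eta^3T}8.$$
Since $\kappa_0$ is arbitrary and $\eta^3T\to0$, Lemma 4.5 completes the proof. ∎

## 5 Conclusion

In the regime of Theorem 1.1, the most private coupling of multiplicative weights pays for one draw per switch forced by its marginals. The many additional switches that privacy requires add only a lower-order cost. Our constant is sharp for Rényi privacy when $\eta^3T\to0$. For $(\varepsilon,\delta)$-DP our bounds match only up to a constant factor, and the exact constant remains open. All our results concern oblivious adversaries. An adaptive adversary can target the incumbent, so the constant in that setting may be different.

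## A Missing proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $W\sim N(0,v)$. The function $\Psi(a)=v/2-\log\mathbb Ee^{-\mathrm{clip}(a+W)}$ is continuous and strictly increasing. For $a\in[-\gamma/2,3\gamma/2]$, the variable $\mathrm{clip}(a+W)-a$ lies between $0$ and $W$, and it equals $W$ when $|W|\le\gamma/2$. By Cauchy–Schwarz,
$$\big|e^a\,\mathbb Ee^{-\mathrm{clip}(a+W)}-e^{v/2}\big|\le\mathbb E\big[e^{|W|};|W|>\gamma/2\big]\le2e^{v-\gamma^2/(16v)}\le2e^v\eta^{1/(32\gamma^2)}\le\eta^3.$$
So $|\Psi(a)-a|\le\eta^2$ on this interval. For $a\in[0,\gamma]$, it follows that $\Psi(a-\eta^2)\le a\le\Psi(a+\eta^2)$. Take $\phi=\Psi^{-1}$. ∎

### A.2 Switches and samples in Theorem 3.2

Set $\hat f_{i,0}=0$, and generate candidates and noise for all $i$ as in Lemma 3.3. Suppose the winning index changes between steps $j$ and $j+1$. Then for some $i<k\le N$, the difference $h_k-h_i$ lies between $\hat f_{i,j}-\hat f_{k,j}$ and $\hat f_{i,j+1}-\hat f_{k,j+1}$.

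This interval is independent of the handicaps. By (1) and (2), its expected length is $O(\eta+\gamma^2)=O(\gamma^2)$. Given the earlier handicaps, $h_k$ has density at most $k-1$. Also $\Pr[h_{k-1}\le3\gamma]\le(3\gamma)^{k-2}$. The probability of a change is therefore at most
$$O(\gamma^2)\sum_{k\ge2}(k-1)^2(3\gamma)^{k-2}=O(\gamma^2).$$
Epoch boundaries add at most $T/(mB)\le\gamma^2T$ switches.

Each of the at most $1+2\eta T/\gamma$ blocks draws $O(\gamma)$ challengers in expectation. Each of the at most $1+2\gamma\eta T$ epochs draws one incumbent. The total is $O(1+\eta T)$. ∎

### A.3 Proof of Proposition 3.8

Both applications use tree counters with bounded noise.

**Lemma A.1.** *For $N_0\ge1$ and $0<\delta\le1/e$, there is a distribution $\mathcal W$ on $[-1,1]^T$ with the following property. Add independent draws from $\mathcal W$ to at most $N_0$ sequences of prefix sums. If neighboring inputs change one summand in each sequence by at most $a$, then the result is $(\varepsilon,\delta)$-DP whenever $Ca\sqrt{N_0}\log^2(N_0T/\delta)\le\varepsilon\le1$.*

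*Proof.* Take tree noise with $\sigma=c/\log(N_0T/\delta)$, and replace it by zero if it leaves $[-1,1]^T$. For small $c$, the probability that any of the $N_0$ vectors is replaced is at most $\delta/8$. Without replacement, the shift argument of Lemma 3.4 gives $\mathsf{Priv}_\alpha=O(\alpha N_0a^2\log^3(N_0T/\delta))$ for all $\alpha$. Lemma 2.2 then gives $(\varepsilon,\delta/2)$-DP. Replacement adds at most $(1+e^\varepsilon)\delta/8\le\delta/2$. ∎

Give each expert $x$ an independent unit-rate Poisson process $(\Gamma_{x,i})_i$, and give each point independent noise $W_{x,i}\sim\mathcal W$. In round $t$, play the expert of the point that minimizes
$$\log\Gamma_{x,i}+\eta\sum_{s<t}\ell_s(x)+W_{x,i,t}.$$
The exponentiated scores of expert $x$ form a Poisson process of rate $e^{-\eta\sum_{s<t}\ell_s(x)}\,\mathbb Ee^{-W_t}$. This rate is proportional to $\mu_t(x)$, so the algorithm is faithful.

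Only points with $\Gamma_{x,i}\le e^2\Gamma_{x,1}$ can win. Their number does not depend on the data, and it is a sum of $d$ independent geometric variables of mean $e^2$. It exceeds $N_0=C(d+\log(1/\delta))$ with probability at most $\delta/2$. Apply Lemma A.1 with $a=\eta$ and $\delta/2$. ∎

### A.4 Proof of Theorem 3.9

Assume $0\in\mathcal X$, and redefine $\mu_t\propto\exp(-\beta(\sum_{s<t}\ell_s(x)+\lambda\|x\|^2))$. We use two known facts.

- Sampling from these measures has expected regret $O(\lambda+T/\lambda+d\log T/\beta)$ [AKST23, Theorem 4.1].
- Put $\omega=\sqrt{\beta/\lambda}$. By strong log-concavity [Led01], if $f/\beta$ is $G$-Lipschitz then
$$\mathbb E_{\mu_t}e^{f-\mu_tf}\le e^{G^2\omega^2/4},\qquad\mu_t(|f-\mu_tf|>z)\le2e^{-z^2/(G\omega)^2}.\tag{9}$$

Let $\Lambda_1=\log(T/\delta)$, and take $\eta=\eta_\star$ from (4). Set $\omega=\eta/(C\sqrt{\Lambda_1})$ and $\lambda=\sqrt T+\sqrt{d\log T}/\omega$, which determines $\beta$. The regret above is then $O(\lambda)$, as required.

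Use blocks of length $B=\lceil1/\eta\rceil$. In each block, let $N=\max\{i:h_i\le3\}$ and draw all of $X_1,\dots,X_N$ afresh from $\mu_t$. At step $j$, play the candidate that minimizes $h_i+f_j(X_i)+W_{i,j}$. Here $f_j=\beta\sum_{r=t}^{t+j-1}\ell_r$, and $W_i\sim\mathcal W$ with parameters $N_0=O(\Lambda_1)$ and $\delta/4$.

*Regret.* By the argument of Lemma 3.3, the winner of the race over all $i\ge1$ has law $\mu_{t+j}$. Let $U=\{|f_j-\mu_tf_j|>1/2\}$. By (9), $\mu_t(U)\le2e^{-C^2\Lambda_1/16}$. Jensen's inequality gives $d\mu_{t+j}/d\mu_t\le e^{-(f_j-\mu_tf_j)}$. Cauchy–Schwarz and (9) then give $\mu_{t+j}(U)\le2\mu_t(U)^{1/2}$.

If neither $X_1$ nor the winner lies in $U$, the winner has handicap at most $3$. So, for large $C$, truncating the race changes each marginal by at most $1/T$. This adds at most one to the regret.

*Privacy.* The numbers of candidates do not depend on the data. Except with probability $\delta/4$, each is at most $N_0$ and their sum is $O(\eta T+\Lambda_1)$.

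By (9), each draw has divergence at most $2\alpha\omega^2$ for $\alpha\ge2$. By Lemma 2.2, the blocks that start after round $s$ are jointly $(O(\eta\sqrt{\eta T+\Lambda_1}),\delta/4)$-indistinguishable.

In the block that reads $\ell_s$, subtract $f_j(X_1)$ from all scores, which leaves the winner unchanged. This use of a reference sample follows [AKLT24]. By (9), except with probability $\delta/4$, we have $\beta|\Delta(X_i)-\Delta(X_1)|\le\eta$ for all $i\le N_0$. Lemma A.1 then gives $(O(\eta\Lambda_1^{5/2}),\delta/4)$-indistinguishability.

By (4), the two privacy parameters sum to at most $\varepsilon$. ∎

## B Missing proofs for Section 4

### B.1 Proof of Theorem 4.2

Apply Lemma 4.4 with $b=\lfloor2/\eta\rfloor$ and $k=\lfloor\min\{K/8,\eta^{-2}\}\rfloor$, so that $\nu_j(j)\in[1/6,3/4]$. Put
$$r=\min\{k,\log(1/\delta)\},\qquad g=\lfloor\sqrt{r/k}/\eta\rfloor\in[1,1/\eta].$$
By choosing the constants in the theorem, we can make $r$ exceed any fixed constant.

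Draw $\xi$ uniformly from $\{\pm1\}^k$, and use a prefix of $g$ rounds with loss $(1-\xi)/2$. The whole sequence needs at most $8k/\eta\le T$ rounds, and $\theta=g\eta\xi/2$. The derivative $\partial_jq_j$ is bounded below on $\|\theta\|_\infty\le1/2$. Hence $Z=\sum_j\xi_jA_j$ satisfies $\mathbb EZ\ge c_1g\eta k$ for an absolute constant $c_1>0$.

If the prefix is replaced by zeros, the output is independent of $\xi$. Hoeffding's inequality and group privacy therefore give, for $z>0$,
$$\Pr[Z>z]\le e^{g\varepsilon}\big(e^{-z^2/(2k)}+g\delta\big).$$
Suppose $\varepsilon\le c_2\eta\sqrt{kr}$, where $c_2\le1/4$. Then $g\varepsilon\le c_2r$, and so $\delta e^{g\varepsilon}\le\delta^{3/4}\le\eta^{3/2}$. Integrate the tail from $z_0=\sqrt{2k(c_2r+1)}$ and use $Z\le k$. This gives $\mathbb EZ\le2z_0+kg\eta^{3/2}$. Since $g\eta k\ge\sqrt{kr}/2$, we obtain
$$(c_1-\sqrt\eta)\sqrt r\le4\sqrt{2(c_2r+1)}.$$
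This is false when $c_2$ and $\eta$ are small and $r$ is large. Hence $\varepsilon>c_2\eta\sqrt{kr}$.

If $k=\lfloor\eta^{-2}\rfloor$, this contradicts $\varepsilon\le1$ for large $r$. So $k=\lfloor K/8\rfloor$, and the theorem follows. ∎

### B.2 Proof of Proposition 4.3

Let $A$ be a set of $\lfloor d/2\rfloor$ experts, so its mass is $q\in[1/3,1/2]$. On the zero sequence, faithfulness implies that leaving $A$ and entering $A$ between rounds $t$ and $t+1$ have the same probability. Call it $a$.

On the neighbor with $\ell_t=\mathbf 1_A$, the probability of leaving exceeds the probability of entering by
$$\mu_t(A)-\mu_{t+1}(A)\ge q(1-q)(1-e^{-\eta})\ge\eta/9.$$
Privacy bounds this difference by $e^\varepsilon a+\delta-e^{-\varepsilon}(a-\delta)\le3\varepsilon a+2\delta$. So $a\ge\eta/(54\varepsilon)$, and the switching probability is at least $2a$. ∎

## C Batching in L2P

Suppose an algorithm commits to one expert for each of $T/B$ fixed batches of length $B$. Take two experts. In each batch, a fair coin decides which of them has loss one throughout, and the other has loss zero. The algorithm has expected loss $T/2$, while the better expert has expected loss $T/2-\Omega(\sqrt{TB})$. Some fixed sequence therefore forces expected regret $\Omega(\sqrt{TB})$. The same example works with linear losses on $[0,1]$.

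For $B=1/\varepsilon$ and $\varepsilon=T^{-1/4}$, this regret is $\Omega(T^{5/8})$, whereas [AKLT24] states $\tilde O(\sqrt T)$. The gap is in the proof of their Proposition 3.3 (arXiv numbering). On the event that two coupled predictions differ, it bounds their loss difference by $O(B\eta)$ per round. On that event the difference can be a constant.
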